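# Decentralized Zeroth-Order Bilevel Optimization with Independent Noise: The Query Complexity $\Theta(p^2/\epsilon^4+q^2/\epsilon^{9/4})$

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning the hyperparameters of a large model is a bilevel problem whose two levels have very different dimensions. When a network of agents trains the model and reports only loss values, existing methods stabilize finite differences by evaluating one random sample at several points. Physical measurements and simulators without seed control do not permit this. We determine the cost of bilevel optimization when every evaluation has independent noise of variance $\sigma^2\ge1$. With $p$ hyperparameters and $q$ model parameters, reaching expected squared hypergradient norm $\epsilon$ takes

$$\Theta\big(\sigma^2(p^2\epsilon^{-4}+q^2\epsilon^{-9/4})\big)$$

queries, for small $\epsilon$, $100\le p\le\epsilon^{-1/6}$ and $q\le2^p$. The model dimension therefore does not multiply the leading power of $1/\epsilon$, and has its own exponent, $9/4$. Our algorithm uses only neighbor communication and divides the queries evenly among the agents. The lower bound holds for all randomized algorithms under Gaussian noise. It also shows that the optimal rate is $\Theta(\epsilon^{-4})$ in every fixed pair of dimensions with $p\ge100$.

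## 1 Introduction

Suppose several laboratories calibrate a shared model with $q$ parameters and tune $p$ settings of the calibration. Each laboratory measures its own losses, but cannot differentiate them or reproduce the randomness of a measurement.

The DZBO method (Anonymous, 2026) solves such problems with $\mathcal O(\epsilon^{-3})$ queries per agent, provided that all points of a finite-difference stencil share one sample. That paper leaves independently noisy evaluations open.

Independent noise changes the problem substantially. Put $\delta=\sqrt\epsilon$. A hypergradient contains second derivatives of the lower objective. Keeping their bias below $\delta$ calls for stencils of radius $\delta$, which amplify the noise by $\delta^{-2}$. A direct count gives $\delta^{-6}$ queries for each of $\delta^{-2}$ outer steps, times a dimension factor. Since the hypergradient involves a $q$-dimensional linear system, one expects this factor to grow with $q$.

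We therefore ask: *What does bilevel optimization cost under independent noise, and how much of that cost is due to the size of the model?*

### 1.1 Main Contributions

- **An algorithm whose leading cost is independent of the model dimension.** DZBO treats a sensitivity matrix and a sensitivity vector as alternatives. We use both, so that their errors multiply and each can be coarse. Only a $p$-dimensional subspace is then probed at the finest radius.

- **A lower bound for the hyperparameters that holds in fixed dimension.** We prove $\Omega(\sigma^2p^2\epsilon^{-4})$ uniformly over $p\ge100$, even when the upper objective is known and $q=1$. The rate of DZBO thus cannot extend to independent noise.

- **The exact cost of the model dimension.** We prove matching bounds of order $\sigma^2q^2\epsilon^{-9/4}$. The hyperparameters may have to travel a distance $1/\delta$. After each distance $\sqrt\delta$, the trained model can acquire a new hidden displacement of size $\delta$, which costs $q^2\delta^{-3}$ queries to locate. The product is $q^2\delta^{-9/2}$.

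## 2 Related Work

**Zeroth-order bilevel optimization.** The fully zeroth-order methods of Aghasi & Ghadimi (2025), Aghasi et al. (2025), Rando & Vaiter (2026) and Anonymous (2026) reuse samples. For single-level problems with independent noise, see Akhavan et al. (2024). Table 1 compares the guarantees.

Table 1: Queries needed for $\mathbb E\|\nabla\Phi\|^2\le\epsilon$.

| Work | Problem | Noise | Queries |
|---|---|---|---|
| DZBO | decentralized bilevel | shared | $\mathcal O(\epsilon^{-3})$ per agent, fixed $p,q$ |
| Aghasi et al.; Rando & Vaiter | bilevel | shared | $\mathcal O((p+q)\epsilon^{-2})$ |
| Akhavan et al. | single-level | independent | $\mathcal O(p^2\epsilon^{-3})$ |
| Corollary 5.6 | decentralized bilevel | independent | $\Theta(p^2\epsilon^{-4}+q^2\epsilon^{-9/4})$ in total |

**Error correction.** Product-form errors are the basis of doubly robust estimation, which El Khoury et al. (2026) apply to hypergradients in conditional-moment models. Correcting a gradient tracker by Hessian–vector products along a segment comes from Arjevani et al. (2020). Our estimators use the spherical smoothing identity of Flaxman et al. (2005).

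**Lower bounds.** In our normalization, Xia & Yuan (2026) prove $\Omega(p\epsilon^{-2})$ for single-level value queries with sample reuse. Gu et al. (2026) prove $\Omega(\epsilon^{-3})$ for bilevel gradient queries by hiding progress in a small lower-level perturbation. Both need dimension growing with $1/\epsilon$.

Zhou et al. (2026) and Ou et al. (2026) give fixed-dimensional bounds for exact single-level oracles. Our channel is a variant of the recursive channel and platforms of Zhou et al. Comparing instances that agree up to a random breakpoint appears in Ou et al. We add a multiscale embedding into the lower objective, two estimation barriers of costs $p^2$ and $q^2$, and an analysis under noise.

## 3 Problem Formulation and Preliminaries

**Bilevel objective.** Each of $n$ agents holds functions $f_i,g_i$ of $z=(x,y)\in\mathbb R^p\times\mathbb R^q$. Let $f,g$ be their averages, and define

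$$y^*(x)=\arg\min_y g(x,y),\qquad \Phi(x)=f(x,y^*(x)).$$

We seek $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$. Matrix norms are spectral unless marked $F$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Assumption 3.1 (Regularity).** For some $L\ge1$ and every $i$:

1. $\nabla f_i$ is $L$-Lipschitz and has norm at most $L$.
2. $g_i$ is $C^2$ and $1/L$-strongly convex in $y$.
3. The Jacobian $D\nabla_yg_i\in\mathbb R^{q\times(p+q)}$ is $L$-Lipschitz and has norm at most $L$.
4. $\sup_x\|\nabla_yg_i(x,y^*(x))\|$, $\|y^*(0)\|$ and $\Phi(0)-\inf\Phi$ are at most $L$.

The assumptions of DZBO imply these conditions for some $L$.

**Assumption 3.2 (Independent noise).** A query by agent $i$ returns $f_i(z)+\xi$ or $g_i(z)+\xi$. Given the query point, $\xi$ is drawn independently, with mean zero and variance at most $\sigma^2$, where $\sigma\ge1$.

**Network.** The communication graph is connected and has diameter $d_{\mathcal G}$. An exact average takes at most $2d_{\mathcal G}$ rounds of neighbor messages along a breadth-first spanning tree. All agents therefore keep identical iterates.

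**Sensitivities.** At a point $z$, write

$$H=\nabla^2_{yy}g,\quad J=\nabla^2_{xy}g,\quad b=\nabla_yf,\quad v^*=H^{-1}b,\quad Z^*=-H^{-1}J^\top,\quad \Gamma=\nabla_xf-Jv^*.$$

Then $\|v^*\|,\|Z^*\|\le L^2$. The implicit-function theorem shows that $y^*$ is $L^2$-Lipschitz and that $\nabla\Phi(x)=\Gamma(x,y^*(x))$. The factors in $\Gamma$ are bounded and Lipschitz, so $\Gamma$ and $\nabla\Phi$ are $C$-Lipschitz. Outside Appendix B, $C$ denotes constants depending only on $L$.

## 4 Decentralized Bilevel Optimization with Independent Noise

For any $Z\in\mathbb R^{q\times p}$ and $v\in\mathbb R^q$, put $R=J^\top+HZ$. Since $b=Hv^*$,

$$\Psi:=\nabla_xf-Jv+Z^\top(b-Hv)=\Gamma+R^\top(v^*-v).\tag{1}$$

The error in (1) is a product of two errors. Moreover, $\Psi$ is the gradient of $f-\langle v,\nabla_yg\rangle$ along the $p$-dimensional parametrization $w\mapsto z+(w,Zw)$. Estimating it therefore costs no factor of $q$.

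### 4.1 Zeroth-Order Estimators

Let $\psi$ be a function on $\mathbb R^d$ with noisy evaluations $\tilde\psi$, and let $u$ be uniform on the unit sphere. Define

$$\mathcal D_r[\psi]=\frac{d}{2r}\big(\tilde\psi(ru)-\tilde\psi(-ru)\big)u,\qquad
\partial_a^rg_i(z)=\frac{\|a\|}{r}\Big(g_i\big(z+\tfrac{ra}{\|a\|}\big)-g_i(z)\Big),$$

with $\partial_0^r=0$. Write $Yw=(0,w)$ and $A_Zw=(w,Zw)$. Let $s$ be uniform on $[0,1]$ and $u'$ uniform on the unit sphere of $\mathbb R^p$. In the following estimators, $\mathcal D_r$ acts on the variable $w$.

| Name | Local estimator | Network target |
|---|---|---|
| $\mathsf G$ | $\mathcal D_r[g_i(z+Yw)]$ | $\nabla_yg(z)$ |
| $\mathsf I$ | $\mathcal D_r[\partial_a^rg_i(z+sa+Yw)]$ | $\nabla_yg(z+a)-\nabla_yg(z)$ |
| $\mathsf M$ | $\frac p{2r}\mathcal D_r[g_i(z+Yw+rA_Zu')-g_i(z+Yw-rA_Zu')]\,u'^\top$ | $R$ |
| $\mathsf V$ | $\mathcal D_r[(f_i-\partial^r_{Yv}g_i)(z+Yw)]$ | $b-Hv$ |
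| $\mathsf P$ | $\mathcal D_r[(f_i-\partial^r_{Yv}g_i)(z+A_Zw)]$ | $\Psi$ |

Each estimator uses at most six queries. In a *call with parameters $(r,B)$*, every agent averages $\lceil\sigma^2B/n\rceil$ independent copies, and the network averages the results.

### 4.2 Outer Updates and the Complete Algorithm

For small $\delta>0$ and a constant $C_0$ fixed in Appendix A.2, set

$$K=2\lceil\delta^{-2}\rceil,\quad N=\lceil4L^2\log(1/\delta)\rceil,\quad \eta=\delta^{2/5},\quad\nu=\delta^{3/5},\quad\beta=C_0\sqrt\delta.$$

**Algorithm 1.**

**Initialize.** Set $x_0=0$. Starting from $y=0$, take $N$ steps $y\leftarrow y-\mathsf G/L$ with parameters $(\sqrt\delta,q^2\delta^{-3})$, and call the result $y_0$. Let $m_0$ be one more such call at $z_0$.

**For** $k=0,\dots,K-1$, at $z_k=(x_k,y_k)$:

1. If $\lceil\delta^{-3/5}\rceil$ divides $k$, recompute $Z$. Start from $0$ and take $N$ steps $Z\leftarrow Z-\mathsf M/L$ with parameters $(\eta,p^2q^2\eta^{-6})$. Reset $Z$ to $0$ whenever $\|Z\|>2L^2$.
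2. Starting from $v=0$, take $N$ steps $v\leftarrow v+\mathsf V/L$ with parameters $(\nu,Nq^2\nu^{-4}+pq\nu^{-6})$.
3. Set $h_k=\mathsf P$ with parameters $(\delta,p^2\delta^{-6})$.
4. Set $x_{k+1}=x_k-\delta h_k/\|h_k\|$, where $0/0=0$, and $y_{k+1}=y_k-m_k/L$.
5. Set $m_{k+1}=(1-\beta)(m_k+\mathsf I)+\beta\mathsf G$. Here $\mathsf I$ is called at $z_k$ with $a=z_{k+1}-z_k$, and $\mathsf G$ at $z_{k+1}$. Both use parameters $(\sqrt\delta,q^2\delta^{-5/2})$.

**Output** $\hat x=x_k$, with $k$ uniform among the $K/2$ indices having the smallest $\|h_k\|$.

## 5 Convergence Analysis

Assumptions 3.1 and 3.2 hold throughout, and $\delta,\epsilon$ are below thresholds depending only on $L$. Appendix A proves the upper bounds and Appendix B the lower bounds.

### 5.1 Approximation Error Bounds

**Lemma 5.1 (Estimator moments).** *Let $r\le1$ and $\|Z\|\le2L^2$. Conditionally on its inputs, a call with parameters $(r,B)$ satisfies the following bounds.*

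| Call | Norm of bias | Covariance |
|---|---|---|
| $\mathsf G$ | $Cr^2$ | $\preceq Cq(1+\lVert y-y^*(x)\rVert)^2B^{-1}r^{-2}I$ |
| $\mathsf I$ | $Cr\lVert a\rVert$ | $\preceq Cq\lVert a\rVert^2B^{-1}r^{-4}I$ |
| $\mathsf V$ | $Cr(1+\lVert v\rVert)$ | $\preceq Cq(1+\lVert v\rVert)^2B^{-1}r^{-4}I$ |
| $\mathsf P$ | $Cr(1+\lVert v\rVert)$ | $\preceq Cp(1+\lVert v\rVert)^2B^{-1}r^{-4}I$ |

*In addition, $\|\mathbb E\mathsf M-R\|\le Cr$ and $\mathbb E\|\mathsf M-\mathbb E\mathsf M\|_F^2\le Cp^2q^2B^{-1}r^{-4}$.*

**Theorem 5.2 (Lower-level tracking).** *For every $k$, both $\|y_k-y^*(x_k)\|_{L^2}$ and $\|z_{k+1}-z_k\|_{L^2}$ are at most $C\delta$.*

**Theorem 5.3 (Hypergradient accuracy).** *For every $k$, $\|h_k-\nabla\Phi(x_k)\|_{L^2}\le C\delta$.*

The vector $v$ need not be $\nu$-accurate in norm. Its noise is spread over $q$ directions, and (1) is sensitive to only $p$ of them.

### 5.2 Outer Convergence and Resource Complexity

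**Theorem 5.4 (Upper bound).** *For all $p,q,n\ge1$, Algorithm 1 with $\delta=c(L)\sqrt\epsilon$ satisfies $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$. Each agent makes at most*

$$\frac{C\sigma^2}{n}\left(\frac{p^2}{\epsilon^4}+\frac{q^2}{\epsilon^{9/4}}+\frac{p^2q^2\log(1/\epsilon)}{\epsilon^{19/10}}\right)+\frac{C\log(1/\epsilon)}{\epsilon}\tag{2}$$

*queries. The number of communication rounds is at most $Cd_{\mathcal G}\epsilon^{-1}\log(1/\epsilon)$.*

**Theorem 5.5 (Lower bounds).** *There are absolute constants $L_0,c,\epsilon_0>0$ with the following property. Let $L\ge L_0$, $\epsilon\le\epsilon_0$, $p\ge100$ and $q\ge1$. Suppose a randomized algorithm, possibly centralized, makes at most $Q$ queries in total. Suppose it achieves $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$ on every instance of Assumption 3.1 with $\mathcal N(0,\sigma^2)$ noise. Then:*

1. $Q\ge c\,\sigma^2p^2\epsilon^{-4}$.
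2. *If $q\le2^p$, then also* $Q\ge c\,\sigma^2q^2\epsilon^{-9/4}$.

**Corollary 5.6 (Minimax query complexity).** *Fix $L\ge L_0$. Let $p\ge100$, $q\le2^p$ and $n\le\epsilon^{-2}$. If $p\le\epsilon^{-1/6}$ or $q\le\epsilon^{-1}$, the optimal number of queries per agent is*

$$\Theta\left(\frac{\sigma^2}{n}\left(\frac{p^2}{\epsilon^4}+\frac{q^2}{\epsilon^{9/4}}\right)\right),$$

*with constants depending only on $L$.*

Indeed, either condition makes the third term of (2) at most a constant times the sum of the first two. The condition on $n$ absorbs the last term.

In this range, the model size affects only the constant until $q$ reaches $p\epsilon^{-7/8}$. Beyond that point the cost grows quadratically in $q$. The condition $q\le2^p$ admits any model size polynomial in $1/\epsilon$ once $p$ is a sufficiently large multiple of $\log(1/\epsilon)$.

## 6 Conclusion

Without sample reuse, the optimal bilevel rate is $\epsilon^{-4}$, already in fixed dimension. In the range of Corollary 5.6, only the hyperparameters incur this rate. The model contributes the separate term $q^2\epsilon^{-9/4}$, which is the cost of following the lower-level solution. A network can divide both costs evenly among its agents. Appendix C lists the regimes that remain open.

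## A Technical Lemmas and Convergence Proofs

Put $\kappa=1-L^{-2}$, so that $\|I-H/L\|\le\kappa$ everywhere.

### A.1 Proof of Lemma 5.1

By the divergence theorem, $\mathbb E\mathcal D_r[\psi]$ is the mean of $\nabla\psi$ over the ball of radius $r$. Suppose $\|\nabla\psi\|\le\Lambda$ on that ball and $\operatorname{Var}\tilde\psi\le\varsigma^2$. Given $u$, the scalar multiplying $u$ has second moment at most $d^2(\Lambda^2+\varsigma^2/r^2)$. Since $\mathbb Euu^\top=I/d$,

$$\mathbb E\,\mathcal D_r[\psi]\mathcal D_r[\psi]^\top\preceq d(\Lambda^2+\varsigma^2/r^2)I.\tag{3}$$

**Estimator $\mathsf G$.** The linear Taylor term of $\nabla_yg_i$ averages to zero over the ball, leaving bias at most $Lr^2$. In (3), take $\Lambda=L(2+\|y-y^*(x)\|)$ and $\varsigma=\sigma$.

**Estimator $\mathsf I$.** Given $s$, the gradient $\nabla\psi$ is an average of $D\nabla_yg_i(\cdot)a$ over points within $2r$ of $z+sa$. The mean of $D\nabla_yg_i(z+sa)a$ over $s$ is exactly the desired increment. Take $\Lambda=L\|a\|$ and $\varsigma^2=2\sigma^2\|a\|^2/r^2$.

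**Estimators $\mathsf V$ and $\mathsf P$.** Let $A$ be $Y$ or $A_Z$, so $\|A\|\le C$. On the ball, $\nabla\psi$ is within $Cr(1+\|v\|)$ of $A^\top(\nabla f_i-(D\nabla_yg_i)^\top v)(z)$. The network average of this vector is the target. Take $\Lambda=C(1+\|v\|)$ and $\varsigma=2\sigma(1+\|v\|)/r$.

**Estimator $\mathsf M$.** Apply the divergence theorem in $u$ and then in $u'$. The mean is an average of $D\nabla_yg_i(\cdot)A_Z$ over points within $Cr$ of $z$, which gives the spectral bias. For the variance, take the trace of (3) with $\Lambda=Cr$ and $\varsigma^2=2\sigma^2$, and multiply by $p^2/(4r^2)$.

A call averages at least $\sigma^2B$ independent terms, so all these variance bounds are divided by $\sigma^2B$. ∎

### A.2 Proof of Theorem 5.2

*Proof strategy.* We bound the solution error and the tracker error by a joint induction.

Let $d_k=\|y_k-y^*(x_k)\|_{L^2}$, $s_k=\|m_k-\nabla_yg(z_k)\|_{L^2}$ and $u_k=\|z_{k+1}-z_k\|_{L^2}$.

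An initialization step maps an error $d$ to at most $\kappa d+C\delta(1+d)\le(1-\frac1{2L^2})d+C\delta$. Hence $d_0\le C\delta$, and Lemma 5.1 gives $s_0\le C\delta$. Step 4 gives

$$d_{k+1}\le\kappa d_k+s_k/L+L^2\delta,\qquad u_k\le\delta+d_k+s_k.\tag{4}$$

Split the error in Step 5 into its conditional mean and its centered part. By Lemma 5.1,

$$s_{k+1}^2\le\big((1-\beta)s_k+C\sqrt\delta\,u_k+C\beta\delta\big)^2+C\sqrt\delta\,u_k^2+C\beta^2\delta^{3/2}(1+d_{k+1})^2.$$

Suppose $s_k\le S\delta$ and $d_k\le2L^4S\delta$, where $S\ge1$. Then (4) gives $d_{k+1}\le2L^4S\delta\le1$ and $u_k\le CS\delta$. For a constant $C_1$ independent of $S$ and $C_0$, it follows that

$$\frac{s_{k+1}^2}{S^2\delta^2}\le\Big(1-\beta+C_1\sqrt\delta+\frac{C_1\beta}S\Big)^2+C_1\sqrt\delta+\frac{C_1C_0\beta}{S^2}.$$

Choose $C_0=4C_1$, and choose $S\ge4C_1$ large enough to cover $k=0$. The right side is at most $(1-\beta/2)^2+\beta/2\le1$, which completes the induction. ∎

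### A.3 Proof of Theorem 5.3

*Proof strategy.* We bound the matrix residual by $C\eta$, and then show that the vector error contributes a further factor $C\nu$ in (1).

**Matrix error.** Before any reset, a matrix step maps $Z-Z^*$ to $(I-H/L)(Z-Z^*)-(\mathsf M-R)/L$. Lemma 5.1 gives $\|\mathsf M-R\|_{L^2}\le C\eta$. A reset cannot increase $\|Z-Z^*\|$, because $\|Z^*\|\le L^2$. After $N$ steps, therefore, $\|Z-Z^*\|_{L^2}\le C\eta$.

At the point of recomputation, $R=H(Z-Z^*)$. For fixed $Z$, the residual $R=D\nabla_yg(z)A_Z$ is $C$-Lipschitz in $z$. By Theorem 5.2, its value at iteration $k$ satisfies

$$\|R_k\|_{L^2}\le C\eta+C\lceil\delta^{-3/5}\rceil\delta\le C\eta.\tag{5}$$

**Vector error.** Condition on the history before Step 2, which fixes $z_k$ and $R_k$. Let $v^j$ be the iterates of that step and $P=I-H/L$. Then

$$v^{j+1}-v^*=P(v^j-v^*)+\mathfrak b_j+\xi_j.$$

Here $\|\mathfrak b_j\|\le C\nu(1+\|v^j\|)$, and $\xi_j$ is conditionally centered with covariance at most $\tau^2(1+\|v^j\|)^2I$. The batch size gives $q\tau^2\le C/N$ and $p\tau^2\le C\nu^2$. Consequently,

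$$\|v^{j+1}-v^*\|_{L^2}\le\kappa\|v^j-v^*\|_{L^2}+C(\nu+N^{-1/2})(1+\|v^j\|_{L^2}).$$

For small $\delta$, this yields $\|v^j\|_{L^2}\le C$ for all $j$. Hence, for every $l\ge0$,

$$\|R_k^\top P^l\xi_j\|_{L^2}\le C\tau\|P^lR_k\|_F\le C\tau\sqrt p\,\kappa^l\|R_k\|\le C\nu\kappa^l\|R_k\|.$$

The final bound also holds with $\mathfrak b_j$ in place of $\xi_j$. Unrolling the recursion and using $\kappa^N\le\nu$ gives $\|R_k^\top(v^N-v^*)\|_{L^2}\le C\nu\|R_k\|$.

Remove the conditioning. By (1) and (5), $\|\Psi-\Gamma(z_k)\|_{L^2}\le C\nu\eta=C\delta$. Lemma 5.1 gives $\|h_k-\Psi\|_{L^2}\le C\delta$. Theorem 5.2 gives $\|\Gamma(z_k)-\nabla\Phi(x_k)\|_{L^2}\le C\delta$. ∎

### A.4 Proof of Theorem 5.4

Let $e_k=h_k-\nabla\Phi(x_k)$. Smoothness gives

$$\Phi(x_{k+1})\le\Phi(x_k)-\delta\|h_k\|+\delta\|e_k\|+C\delta^2.$$

Summing, we obtain $\bar h:=K^{-1}\sum_k\|h_k\|\le C\delta+K^{-1}\sum_k\|e_k\|$ on every sample path. Each index eligible for output has $\|h_k\|\le2\bar h$. By Theorem 5.3,

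$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le8\,\mathbb E\bar h^2+\frac4K\sum_k\mathbb E\|e_k\|^2\le C\delta^2.$$

Up to constants, the batch parameters $B$ have the following totals.

| Part | Total |
|---|---|
| Initialization | $Nq^2\delta^{-3}$ |
| Step 1 | $Np^2q^2\delta^{-19/5}$ |
| Step 2 | $N^2q^2\delta^{-22/5}+Npq\delta^{-28/5}$ |
| Step 3 | $p^2\delta^{-8}$ |
| Step 5 | $q^2\delta^{-9/2}$ |

The last two rows dominate the initialization and Step 2, since their geometric mean is $pq\delta^{-25/4}$. There are $\mathcal O(KN)$ calls, which accounts for the rounding of batches and for the communication. Substituting $\delta=c\sqrt\epsilon$ proves (2). ∎

## B Lower-Bound Constructions and Proofs

We first construct a function whose nearly stationary points lie at the end of a hidden channel. We realize it as an outer objective in two ways. We then show that too few queries leave an algorithm unable to pass one short piece of the channel.

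Notation in this appendix is local. Put $d=p-1\ge99$, and write points of $\mathbb R^p$ as $(t,u)\in\mathbb R\times\mathbb R^d$. We call $t$ the time.

### B.1 A Hidden Channel

**Cutoffs.** Let $\psi(s)=\exp(-1/s)$ for $s>0$ and $\psi(s)=0$ otherwise. Define

$$\lambda(s)=\frac{\psi(s-\frac14)}{\psi(s-\frac14)+\psi(\frac34-s)},\qquad\Lambda(s)=\int_{-\infty}^s\lambda,\qquad\phi(u)=1-\lambda(2\|u\|-1).$$

The step $\lambda$ rises from $0$ to $1$ on $[\frac14,\frac34]$, and $\Lambda(s)=s-\frac12$ for $s\ge\frac34$. The bump $\phi$ equals $1$ for $\|u\|\le\frac58$ and $0$ for $\|u\|\ge\frac78$. Its first three derivatives have operator norms bounded independently of the dimension. Direct differentiation gives $\lambda'\ge32\lambda(1-\lambda)$, so

$$\|\nabla\phi\|\ge16\phi(1-\phi).\tag{6}$$

Write $\phi_{c,r}(u)=\phi((u-c)/r)$.

**Scales.** Let $D_*$ be a large absolute constant and $D\ge D_*^2$ a power of two. Starting from $D$, repeatedly replace a number $X$ by the smallest power of two that is at least $X^{10/11}$. Stop on falling below $D_*$, and label the sequence

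$$D=D_M>\dots>D_0\ge D_*>D_{-1}.$$

Then $D_0\le D_*^{1.1}$. Put $w_\ell=D_\ell^{2/3}$ and $h_\ell=D_\ell^{0.9}$. Put $A_\ell=D_{\ell+1}$ for $\ell<M$, and $A_M=D$.

We have $A_\ell\le D_\ell^{1.1}$, $\;D_\ell^{20/33}\le w_{\ell-1}\le2D_\ell^{20/33}$ and $w_{\ell+1}\le D_\ell^{11/15}$. For large $D_*$, whenever the quantities are defined,

$$\frac{A_\ell}{w_{\ell-1}^2},\quad\frac{w_{\ell-1}}{w_\ell},\quad\frac{w_{\ell+1}}{h_\ell},\quad\frac{w_\ell^2}{w_{\ell-1}h_\ell},\quad\frac{A_\ell w_{\ell-1}}{h_\ell^2}\ \le\ D_\ell^{-0.06}.\tag{7}$$

Increasing $D_*$ makes all ratios $D_\ell/D_{\ell-1}$ as large as desired. Sums of a fixed negative power of $D_\ell$ are therefore dominated by their first term. Until $D_*$ is fixed in Appendix B.2, constants $C$ do not depend on it.

**The tree.** The root has level $M$. A node of level $\ell\ge1$ has $K=D_\ell/D_{\ell-1}$ children. A leaf has level $0$ and $K=0$.

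The time interval of a non-root node consists of phases 1–3, then its children's intervals in order, then phases 4–6. Each phase has length $h_\ell$. The root starts at time $0$ and omits phases 5 and 6. A level-$\ell$ interval thus has length

$$T_\ell\le6D_\ell\sum_{0\le j\le\ell}D_j^{-0.1}\le D_\ell.$$

The $D/D_0$ leaves occupy at least $99\%$ of the root interval.

Every node has an entrance $c\in\mathbb R^d$, and every non-root node has an exit $c'$. The root's entrance is $0$. A node draws independent *secrets* $\theta_0,\dots,\theta_K$, uniform in the ball of radius $1/4$, and sets $c_i=c+w_\ell\theta_i$. Its $i$th child has entrance $c_{i-1}$ and exit $c_i$.

For a node starting at time $t_0$, abbreviate $h=h_\ell$, $w=w_\ell$ and $w^-=w_{\ell-1}$. With $\bar u=(u-c)/w$, define

$$e(t)=2h\Lambda\Big(\frac{t-t_0}h-1\Big),\quad O=\phi_{c,w},\quad I_i=\phi_{c_i,w^-},\quad F=\frac{w^2}{w^-}\big(3-\|\bar u\|^2+2\langle\bar u,\theta_0\rangle\big)O.$$

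The *funnel* $F$ is affine in $\theta_0$ and satisfies $0\le F\le4w^2/w^-$. We have $e=0$ in phase 1 and $0\le e'\le2$ everywhere. After phase 2, $e\ge h$ and $e'=2$.

**Depth of a non-root node $v$.** Let $a(t)$ be its parent's function $e(t)$. On the node's interval, $a'=2$ and $w\le a-e\le a\le2A_\ell$. After phase 2, $a-e$ is a constant $\bar a$. Within a phase, $\lambda$ denotes the step evaluated at the elapsed fraction of that phase. Define $E_v$ as follows.

| Time | $E_v(t,u)$ |
|---|---|
| Phases 1, 2, 3 | $(a-e)O+eI_0+\mu F$, with $\mu=\lambda,\ 1,\ 1-\lambda$ respectively |
| Interval of a child $v'$ | $\bar aO+E_{v'}$ |
| Phase 4 | $\bar a(1-\lambda)O+(e+\bar a\lambda)I_K$ |
| Phase 5 | $a\,\phi_{(1-\lambda)c_K+\lambda c',\;w^-}$ |
| Phase 6 | $a\,\phi_{c',\;(1-\lambda)w^-+\lambda w}$ |

A narrow channel opens inside the wide one and passes through the children. It then absorbs the wide channel's depth, moves to the exit, and widens.

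**The root.** Using the root's quantities, let $E=eI_0+\mu F$ in phases 1–3, $E=E_{v'}$ during a child $v'$, and $E=(1-\lambda)eI_K$ in phase 4. Let $E=0$ at all other times. Write $e_{\rm rt}$ for the root's $e$ and $c_{\rm end}$ for its $c_K$. Set

$$U(t,u)=-t+e_{\rm rt}(t)+\rho(u)-E(t,u),\qquad\rho(u)=\frac{w_M}{16}\Lambda\Big(\frac{16\|u\|}{w_M}-8\Big).$$

Expanding the recursion expresses $E$ as a sum of nonnegative *atoms*. An atom is a term $\alpha(t)\phi_{\gamma(t),r(t)}(u)$, of radius $r(t)$, or a term $\mu F$, of radius $w$. Its level is that of the node whose formula contains it. At any time there are at most three atoms per level. Near every phase boundary, the adjacent formulas agree atom by atom, so $U$ is smooth.

**Lemma B.1 (Channel).** *The following hold for all values of the secrets.*

(a) *For non-root $v$, $E_v(t,\cdot)$ is supported in a ball of radius $w_\ell$. Its center is a convex combination of $c$ and $c'$ with weights depending only on $t$.*

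(b) *For $0\le j\le3$, the $j$th derivative of a level-$\ell$ atom of radius $r$ has norm at most $CA_\ell r^{-j}$. Moreover, $\|\nabla U\|\le C\sqrt D$, $\|\nabla^2U\|\le C$ and $U(0)-\inf U\le4D$.*

(c) *Wherever a level-$\ell$ atom is nonzero, $|2t-3h_M-E|\le CA_\ell$.*

(d) *If $\|\nabla U(t,u)\|<1/4$, then $\|u-c_{\rm end}\|\le w_{M-1}$.*

*Proof.* (a) Use induction on the level. The children's supports lie within $w/4+w^-<w/2$ of $c$, where $O=1$. In phase 5, the center is within $w/4$ of $(1-\lambda)c+\lambda c'$. The other phases are immediate.

(b) The coefficients have $j$th derivatives at most $CA_\ell h^{-j}$. By (7), for $j\ge1$ the centers and radii have $j$th derivatives at most $Ch^{1-j}$. Since $r\le h$, the chain rule gives the bound for atoms. Since $r\ge w_{\ell-1}$ and $A_\ell\le D$, summing over the atoms present at one time gives

$$\sum\frac{A_\ell}{r^2}\le CD_*^{-0.06},\qquad\sum\frac{A_\ell}r\le C\sqrt D\,D_*^{-0.03}.\tag{8}$$

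These imply the derivative bounds for $U$. Induction gives $0\le E_v\le a+h$, and hence $0\le E\le3D$. Also $U(0)=0$ and $-t+e_{\rm rt}\ge-2h_M$, which proves the gap bound.

(c) For a root atom, this follows from $0\le t\le D$. If an atom of a non-root node $v$ is nonzero, the proof of (a) gives $O=1$ for all its non-root proper ancestors. Their constants $\bar a$ telescope to $e_{\rm rt}-a$. Thus $2t-3h_M-E=a-E_v$, whose absolute value is at most $CA_\ell$.

(d) We first prove by induction that $\|\nabla(t-E_v)\|\ge1/4$ throughout the interval of every non-root node.

*Phases 1–3.* Put $m=(1-e'/2)O+(e'/2)I_0\in[I_0,O]$. The time derivative is $1-2m-\mu'F$, and $|\mu'F|\le1/4$ by (7). This settles the case $m\notin[\frac14,\frac34]$.

Each of $O,I_0,F$ is nonincreasing along rays from $c_0$. For $O$, this holds because $u-c$ and $u-c_0$ make an angle of at most $30^\circ$ when $\|u-c\|\ge w/2$. Differentiating along these rays gives

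$$\|\nabla_uE_v\|\ge\tfrac12(a-e)\|\nabla O\|+e\|\nabla I_0\|+2\mu O\,\frac{\|u-c_0\|}{w^-}.\tag{9}$$

Suppose $m\in[\frac14,\frac34]$. In phase 1, $m=O$, and the first term is at least $1$ by (6). In phase 3, $m=I_0$, and the second term is at least $1$. In phase 2, $O\ge1/4$ and $I_0<1$, so the third term is at least $1/4$.

*Children.* Near a child's support, $O$ is constant and the induction hypothesis applies. Elsewhere the time derivative is $1$.

*Phase 4.* The time derivative is $1-2I_K+\bar a\dot\lambda(O-I_K)$, where $0\le\dot\lambda\le C/h$. It is at least $1/2$ when $I_K\le1/4$.

Otherwise $O$ is locally $1$, and (6) gives $\|\nabla_uE_v\|\ge4h(1-I_K)/w^-$. If this bound is below $1$, then $1-I_K<w^-/(4h)$. By (7), the time derivative is then at most $-1/2$.

*Phases 5–6.* Outside the support, the time derivative is $1$. On the support, the direction $(1,\gamma'+r'(u-\gamma)/r)$ has norm at most $2$, and $\phi_{\gamma,r}$ has zero derivative along it. The derivative of $t-E_v$ along it is therefore $1-2\phi_{\gamma,r}$. This suffices unless $\phi_{\gamma,r}\in[\frac14,\frac34]$, in which case (6) gives $\|\nabla_uE_v\|\ge3a/r\ge1$.

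*The root.* Before phase 2, $\partial_tU\le-3/4$. In phase 2, $\partial_tU\le-1/2$ when $I_0\ge3/4$. When $I_0<3/4$, the derivative along the ray from $c_0$ is at least $O+\|\nabla\rho\|/2$, as in (9). This is at least $1/2$, because $\|\nabla\rho\|=1$ wherever $O<1$.

Phase 3 and the children are handled as above, since $\rho=0$ on $\|u\|\le w_M/2$. From phase 4 onward, $\partial_tU=1$ outside the support of $I_K$. ∎

### B.2 Two Bilevel Realizations

Put $\delta=D^{-1/2}$ and $x=\delta(t,u)$. All agents receive the same $f$ and $g$.

**Family I: the channel lies in the lower objective.** Obtain $E^\sharp(t,u,s)$ from $E$ by multiplying each atom of radius $r$ by $\phi(s/r)$, where $s\in\mathbb R$. Set

$$g=\tfrac12\|y\|^2-\delta^2y_1\big(2t-3h_M-E^\sharp(t,u,y_1/\delta)\big),$$

$$f=y_1+\delta^2\big(e_{\rm rt}(t)-3t+3h_M+\rho(u)\big).$$

The function $f$ contains no secrets.

**Family II: the lower-level solution unlocks the channel.** Cover the root interval by consecutive *blocks* $[iS,(i+1)S)$, where $S=\delta^{-1/2}$. Give each block an independent *key* $\omega_i$, uniform in the unit ball of $\mathbb R^q$. Let $\chi(s)=\lambda(4s)\lambda(4-4s)$. In block $i$, set

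$$g=\tfrac12\|y\|^2-\delta\,\chi(t/S-i)\,\langle\omega_i,y\rangle\,\phi(y/\sqrt\delta).$$

Outside the blocks, set $g=\frac12\|y\|^2$.

Call a leaf *locked* if its interval lies in the middle half of a block. Leaves have bounded length and fill $99\%$ of the root interval. For small $\delta$, at least a quarter of them are therefore locked.

For a locked leaf with interval $[t_0,t_1]$ in block $i$, multiply all its atoms by

$$1-\lambda\Big(\frac{4(t-t_0)}{h_0}\Big)\lambda\Big(\frac{4(t_1-t)}{h_0}\Big)\big(1-k_i(y)\big),\qquad k_i(y)=\phi\big(48(y/\delta-\omega_i)\big).\tag{10}$$

Let $f$ be $\delta^2U$ with these modified atoms. When $k_i(y)=0$, the factor (10) erases the leaf's funnel completely, because $\mu=0$ during the first quarter of phase 1.

**Lemma B.2 (Admissibility).** *For a suitable $D_*$ and small $\delta$, both families satisfy Assumption 3.1 with an absolute constant $L_0$. In both, $\Phi(x)=\delta^2U(x/\delta)$.*

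*Proof.* In Family I, the nonquadratic part of $g$ is $\delta^3sE^\sharp(t,u,s)$, where $s=y_1/\delta$. An atom contributes at most $C\delta^{3-j}A_\ell r^{1-j}$ to its $j$th derivative in $(x,y)$. By (8), the third derivative is bounded, and for large $D_*$ the second has norm at most $1/2$. Thus $g$ has the required smoothness and is $1/2$-strongly convex in $y$.

Let $s^*=\delta(2t-3h_M-E)$. For every atom that is nonzero at $(t,u)$, Lemma B.1(c) and (7) give

$$|s^*|\le C\delta A_\ell\le C\sqrt{A_\ell}\le r/2.$$

Hence $E^\sharp(t,u,s)=E(t,u)$ for $s$ near $s^*$. It follows that $\nabla_yg$ vanishes at $(\delta s^*,0,\dots,0)$, which is therefore $y^*(x)$. Substitution gives $\Phi=\delta^2U$. The first two derivatives of $f$ are bounded.

We now fix $D_*$, large enough also for (11) below. From here on, constants may depend on it.

In Family II, the nonquadratic part of $g$ is $\delta^{3/2}$ times a function of $(x_1,y)/\sqrt\delta$ with bounded derivatives. Its third derivative is $\mathcal O(1)$ and its second is $\mathcal O(\sqrt\delta)$. The minimizer in block $i$ is $y^*=\delta\chi(t/S-i)\omega_i$.

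On a locked leaf, $y^*=\delta\omega_i$, so (10) equals $1$ there. Thus $\Phi=\delta^2U$. Leaf atoms and the factors (10) have bounded derivatives in $(t,u,y/\delta)$. Together with Lemma B.1(b), this bounds $\nabla f$ and $\nabla^2f$.

In both families, $\nabla_yg(x,y^*(x))=0$, $\|y^*(0)\|\le1$, and the outer gap is at most $4$. ∎

### B.3 Adaptive Linear Measurements

**Lemma B.3.** *Let $\omega$ be uniform in the unit ball of $\mathbb R^m$. An adaptive procedure observes finitely many values $\langle a_s,\omega\rangle+\mathcal N(0,\sigma^2)$, and always obeys $\sum_s\|a_s\|^2\le\sigma^2m^2$. It may use side information independent of $\omega$. Then every estimate $\hat\omega$ satisfies $\mathbb P(\|\hat\omega-\omega\|\le\zeta)\le(3\zeta)^m$.*

*Proof.* First use the prior $\mathcal N(0,I/m)$. Each $a_s$ is determined by the past, so the posterior is Gaussian with precision $mI+\sigma^{-2}\sum_sa_sa_s^\top$. This matrix has trace at most $2m^2$, and hence determinant at most $(2m)^m$.

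Let $V$ be the volume of the unit ball. The success probability under the Gaussian prior is at most $V\zeta^m(m/\pi)^{m/2}$. The uniform density is at most $V^{-1}(2\pi\mathrm e/m)^{m/2}$ times the Gaussian density. Multiplying gives $(\sqrt{2\mathrm e}\,\zeta)^m\le(3\zeta)^m$. ∎

### B.4 Proof of Theorem 5.5

*Proof strategy.* We find a leaf that receives few queries at every surrounding scale. We then delete the channel beyond that leaf. The algorithm cannot detect the deletion, although the deletion removes all information about the channel's end.

Let $D$ be the largest power of two not exceeding $1/(64\epsilon)$, so that $64\epsilon\le\delta^2<128\epsilon$. For a small absolute constant $c_1$, suppose that

$$Q\le c_1\sigma^2d^2\delta^{-8}\ \text{ in Family I},\qquad\text{or}\qquad Q\le c_1\sigma^2q^2\delta^{-9/2}\ \text{ in Family II}.$$

Let $\mathcal S$ be the event that the output satisfies $\|u-c_{\rm end}\|\le w_{M-1}$. By Lemma B.1(d), Lemma B.2 and Markov's inequality, $\mathbb P(\mathcal S)\ge1-16\epsilon/\delta^2\ge3/4$.

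**Step 1: Choosing a leaf.** Choose a leaf uniformly, among all leaves in Family I and among locked leaves in Family II. Let $v_0,\dots,v_M$ be this leaf and its ancestors.

The expected number of queries whose time lies in the interval of $v_\ell$ is at most $4QD_\ell/D$. In Family II, the expected number in the leaf's block is at most $4QD_0S/D$. Define the budgets

$$Q_\ell=64\cdot2^\ell QD_\ell\delta^2,\qquad Q_{\rm blk}=32QD_0\delta^{3/2}.$$

By Markov's inequality, some budget is exceeded with probability at most $\sum_\ell2^{-\ell}/16+1/8\le1/4$.

Fix a leaf for which this probability is at most $1/4$. Modify the algorithm to stop and output $0$ just before it would exceed a budget. This is possible because all time intervals are deterministic. The modified algorithm has $\mathbb P(\mathcal S)\ge1/2$.

**Step 2: Cutting the channel.** Let $\theta_*$ be the secret of $v_0$. If $v_{\ell-1}$ is the $i$th child of $v_\ell$, call the secrets $\theta_i,\dots,\theta_K$ of $v_\ell$ *future*. In particular, $c_{\rm end}$ is determined by a future secret.

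Before the start of $v_0$, *keep* every atom. From then on, keep only the multiples of $O$ belonging to $v_0,\dots,v_{M-1}$ and the funnel of $v_0$. Call all other atoms *cut*. Kept atoms do not depend on future secrets. They depend on $\theta_*$ only through the funnel of $v_0$, and they do so affinely.

Give a query *rank* $\ell$ if $\ell$ is the least index for which the interval of $v_\ell$ contains its time. The cut atoms at that time have level at most $\ell$. By the construction and Lemma B.1(a), they are supported in a single ball:

- During a later child of $v_\ell$, the ball has radius $w_{\ell-1}$. Its center is a convex combination of two future centers of $v_\ell$.
- In phases 4–5, and in phases 1–3 when $\ell=0$, it has radius $w_{\ell-1}$. Its center is $c_K$ or a convex combination of $c_K$ and $c'$.
- In phase 6, it has radius $w_\ell$ and center $c'$.

Here $c'$ is a future center of $v_{\ell+1}$. Say that the query *hits* if its $u$-coordinate lies in this ball.

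In each case, one of the centers has weight at least $1/2$. Suppose its secret is independent of the query and of all other secrets jointly. Conditionally on those, the ball's center is uniform in a ball of radius at least $w_\ell/8$, or at least $w_{\ell+1}/8$ when that center is $c'$. By (7), the probability of a hit is at most

$$\pi_\ell:=(24D_\ell^{-0.06})^d\le16^{-d}D_\ell^{-5}.\tag{11}$$

The inequality uses $d\ge99$ and large $D_*$. The secret in question is future, except possibly at rank $0$, where it may be $\theta_*$.

For each family we now define a reference oracle with the same Gaussian noise. It need not correspond to an admissible instance. Let $\mathbb P_0$ be the joint law of the secrets, keys, algorithmic randomness and replies under that oracle. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P)=\frac1{2\sigma^2}\,\mathbb E_0\sum_{\rm queries}(\text{true mean}-\text{reference mean})^2.\tag{12}$$

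**Step 3: Family I.** The reference oracle deletes the cut atoms from $E^\sharp$. Under $\mathbb P_0$, the future secrets are independent of everything else.

Condition on all secrets except $\theta_*$. Only queries of rank $0$ depend on $\theta_*$. Up to a known offset, each is a linear measurement of $4\theta_*$ with a vector of norm at most $C\delta^3$. For small $c_1$,

$$Q_0\cdot C\delta^6\le Cc_1\sigma^2d^2\le\sigma^2d^2,$$

so Lemma B.3 applies. A hit in which $\theta_*$ has weight at least $1/2$ yields an estimate of $4\theta_*$ within $8D_0^{-0.06}$. Its probability is therefore at most $\pi_0$.

Thus the $s$th query of rank $\ell$ exists and hits with probability at most $2\pi_\ell$, for every $s\le Q_\ell$. On a miss, the two means agree. On a hit, they differ by at most $C\delta^3A_\ell w_\ell\le C\delta^3D_\ell^{1.8}$. By (11) and (12),

$$\mathrm{KL}\le\frac{C\delta^6}{\sigma^2}\sum_\ell Q_\ell\pi_\ell D_\ell^{3.6}\le Cc_1d^2\,16^{-d}\sum_\ell2^\ell D_\ell^{-0.4}\le Cc_1.$$

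**Step 4: Family II.** Let $i$ be the block of $v_0$. The reference oracle leaves $g$ unchanged. In $f$, it replaces $k_i$ by $0$ and deletes the cut atoms. The funnel of $v_0$ then disappears. Both $\theta_*$ and the future secrets are independent of everything else, so (11) applies at every rank.

Condition on all secrets and all keys except $\omega_i$. The replies depend on $\omega_i$ only through queries to $g$ in block $i$. These are linear measurements with vectors of norm at most $\delta^{3/2}$. For small $c_1$,

$$Q_{\rm blk}\,\delta^3\le Cc_1\sigma^2q^2\le\sigma^2q^2.$$

A query with $k_i(y)\ne0$ estimates $\omega_i$ within $1/48$. By Lemma B.3, each query in the block does so with probability at most $16^{-q}$.

Replacing $k_i$ changes the mean only at such queries, and by at most $C\delta^2$. Deleting the cut atoms changes it only on a hit, and by at most $C\delta^2A_\ell$. Therefore

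$$\mathrm{KL}\le\frac{C\delta^4}{\sigma^2}\Big(Q_{\rm blk}16^{-q}+\sum_\ell Q_\ell\pi_\ell D_\ell^{2.2}\Big)\le Cc_1q^2\big(16^{-q}+16^{-d}\big)\le Cc_1.$$

The last inequality uses $q^2\le4^{d+1}\le16^d$.

**Step 5: Conclusion.** Under either reference oracle, the output is independent of $c_{\rm end}$. Hence $\mathbb P_0(\mathcal S)\le\pi_M\le1/16$. For small $c_1$, Pinsker's inequality gives

$$\mathbb P(\mathcal S)\le\tfrac1{16}+\sqrt{Cc_1/2}<\tfrac12,$$

contradicting Step 1. Since $\delta^2<128\epsilon$ and $d\ge p/2$, both lower bounds follow. ∎

## C Limitations and Future Work

**Dimension ranges.** The upper bound holds in all dimensions, but our lower bounds require $p\ge100$. The $q$-dependent bound also requires $q\le2^p$, which prevents an algorithm from bypassing a locked leaf by searching over $x$. When $p>\epsilon^{-1/6}$ and $q>\epsilon^{-1}$, the mixed term in (2) can dominate. We do not claim the two-term formula in that range.

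**Constants and smoothness.** We do not optimize the dependence on $L$. The absolute constants in Appendix B are very large, so the lower bounds describe asymptotic scaling. The dimension factors refer to smoothness in the spectral norm. Frobenius-norm or higher-order assumptions may change them.

**Communication.** Algorithm 1 uses exact averaging on a fixed graph and occasionally transmits a $q\times p$ matrix. We have not shown that its number of rounds or its message sizes are optimal.
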